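# Limits of separation via polyhedral conic functions under label noise

Claude

*Autonomous unpublished manuscript*

We determine the large-sample test error of the polyhedral conic functions (PCF) algorithm of Gasimov and Ozturk on noisy data. The inputs have a density bounded above and below on $[0,1]^n$, $n\ge2$, and the conditional probability $\eta$ of the class $A$ lies in $[\varepsilon,1-\varepsilon]$. Whatever rule selects the vertices, the algorithm asymptotically solves one linear program for each point of $A$. When the vertices are taken in sample order, a new point is assigned to $A$ with limiting probability $1-\exp\{-(n+1)2^{-n}\eta/(1-\eta)\}$, up to an error $Ce^{-c\sqrt n}$. Noise well above $n2^{-n}$ therefore makes the classifier almost constant. For uniform inputs, no vertex rule raises this critical level by more than a factor $O(\ln n)$. We also find the best decision threshold for vertices in sample order. As the sample size, the dimension and $1/\varepsilon$ tend to infinity in this order, the smallest attainable worst-case ratio of test error to Bayes error is $1.4776\ldots$. The corresponding ratio for the nearest neighbour rule is 2.

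*Keywords:* Separability; Polyhedral conic functions; Classification; Over-fitting; Poisson process

## 1. Introduction

Let $A$ and $B$ be disjoint finite subsets of $\mathbb R^n$, the two classes of a training sample. Bennett and Mangasarian [1] showed how to fit a hyperplane to such data by linear programming (LP) when the classes overlap. Gasimov and Ozturk [2] obtained exact separation by covering $A$ with sublevel sets of polyhedral conic functions. Their algorithm places a vertex at a point of $A$, solves an LP subproblem, deletes the covered points and repeats. They proved that at most $|A|$ iterations are needed and proposed a greedy choice of vertices. They also observed a gap between training and test accuracy, which they attributed to over-fitting.

Later work changed the training method. Ozturk, Bagirov and Kasimbeyli [3] built the conic functions incrementally by nonsmooth optimization. Ceylan and Ozturk [4], whose study is the closest to ours, regularized and relaxed the subproblem and reported better test accuracy in experiments. We know of no earlier determination of the test error of the PCF algorithm, and of no lower bound for it that covers all vertex rules.

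Such results exist for other classifiers that fit the sample exactly. Cover and Hart [5] proved that the limiting error of the nearest neighbour rule is at most twice the Bayes error, and this factor is sharp. Belkin, Hsu and Mitra [6] showed that, under regularity conditions, simplicial interpolation approaches the Bayes error in high dimension. Mallinar *et al.* [7] distinguish benign, tempered and catastrophic over-fitting. Exact separation alone thus says little about the test error.

In this paper we establish how much can be gained by changing the vertices or the decision threshold of the PCF algorithm. We assume that the input density is bounded above and below on the cube, and that each label has conditional probability at least $\varepsilon$. The results are as follows.

- For every vertex rule, the bound of $|A|$ iterations is asymptotically attained. For uniform inputs, the expected volume assigned to $A$ is asymptotically at most $Cn2^{-n}(\ln n)/\varepsilon$ (Theorem 2.6).
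- For vertices in sample order, we find the limit law of the classifier (Theorem 3.4). In dimension 20, flipping 1% of the labels of a linearly separable problem can raise the limiting error above 49.9%.
- For the same vertices, one choice of threshold keeps exact separation and gives a limiting error of at most $1.478$ times the Bayes error, provided that $n$ is large in terms of $\varepsilon$. As $\varepsilon\to0$, the underlying constant $1.4776\ldots$ is the best possible (Corollary 3.6).
- With convex conic functions and uniform inputs, the failure occurs for every vertex rule already with $n^3$ sample points, as $n\to\infty$ (Theorem 3.7).

The cause is that the subproblem almost always pushes its constant term to the bound $\gamma=1$. The region assigned to $A$ around a vertex is then a half-size copy of a cross-polytope containing no point of $B$.

Section 2 recalls the algorithm and treats arbitrary vertex rules. Section 3 derives the limit law and its consequences for classification. Conclusions are given in section 4.

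## 2. The separating algorithm on noisy data

Write $z^\pm=\max(\pm z,0)$. The letter $\phi$ always denotes a function

$$\phi(u)=w'u+\xi\|u\|_1=\sum_{i=1}^n(\alpha_i^+u_i^++\alpha_i^-u_i^-),\qquad \alpha_i^\pm=\xi\pm w_i, \tag{1}$$

with $w\in\mathbb R^n$ and $\xi\in\mathbb R$. We call the $\alpha_i^\pm$ its *slopes* and put $K_\phi=\{\phi<1\}$. If all slopes are positive, $K_\phi$ is an open cross-polytope with half-axes $p_i^\pm=1/\alpha_i^\pm$, and

$$\operatorname{vol}K_\phi=\frac1{n!}\prod_{i=1}^n\ell_i,\qquad \ell_i=p_i^++p_i^-. \tag{2}$$

**Definition 2.1** *Let $n\ge2$ and $Q=[0,1]^n$. An $(M,\varepsilon)$-model is a distribution of $(X,Y)\in Q\times\{0,1\}$ such that $X$ has a density $f$ with $1/M\le f\le M$, and $\eta(x)=\Pr(Y=1\mid X=x)$ satisfies $0<\varepsilon\le\eta\le1-\varepsilon$.*

No continuity is assumed. Given independent samples $(X_k,Y_k)$, $k\le N$, let $A$ consist of the points labelled 1 and $B$ of those labelled 0. Put

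$$f_A=f\eta,\quad f_B=f(1-\eta),\quad \rho=\frac{\eta}{1-\eta},\quad \beta=\frac{\varepsilon}{M},\quad h=N^{-1/n}.$$

The letters $C,c$ denote positive absolute constants. Except in section 3.3, the model is fixed, $N\to\infty$, and constants in $O(\cdot)$ may depend on the model.

### 2.1 *Runs of the algorithm*

After elimination of the slack variables, the algorithm of [2] starts from $l=1$, $A_1=A$ and proceeds as follows.

*Step 1:* Choose a vertex $a^l\in A_l$. Among the functions $g_l(x)=w'(x-a^l)+\xi\|x-a^l\|_1-\gamma_l$, find a solution of

$$\min\sum_{a\in A_l}(g_l(a)+1)^+\quad\text{subject to}\quad \gamma_l\ge1,\quad g_l(b)\ge1\ \ \forall b\in B. \tag{3}$$

*Step 2:* Obtain $A_{l+1}$ by deleting from $A_l$ the points with $g_l\le-1$. If any point remains, increase $l$ and return to Step 1.

*Step 3:* Output $g=\min_lg_l$.

A *run* is any sequence of choices of vertices and optimal solutions. These choices may depend measurably on the whole sample. A run is *ordered* if every iteration that deletes only one point uses the point of $A_l$ with the smallest sample index. Always taking the first remaining point gives an ordered run. So does the modified algorithm of [2], when it maximizes the number of points deleted by Step 2 and breaks ties by the smallest index.

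For a threshold $\tau\in[0,1]$, put

$$G_\tau=\{x\in Q:g(x)<\tau\},\qquad t=\frac{1+\tau}2.$$

The classifier assigns $G_\tau$ to $A$. Every such threshold separates $A$ from $B$, and [2] uses $\tau=0$.

Put $s_l=\gamma_l+1\ge2$, and define $\phi_l$ of the form (1) by

$$g_l(x)+1=s_l\bigl(\phi_l(x-a^l)-1\bigr)+2.$$

With $K_l=K_{\phi_l}$, the constraints on $B$ say that $\{g_l<1\}=a^l+K_l$ misses $B$. They do not involve $s_l$. If $\gamma_l=1$, then

$$g_l(x)+1=2\phi_l(x-a^l),\qquad \{g_l<\tau\}=a^l+tK_l. \tag{4}$$

**Lemma 2.2** *If more points $a\in A_l$ satisfy $\phi_l(a-a^l)\ge2$ than $\phi_l(a-a^l)<1$, then $\gamma_l=1$.*

*Proof* For $s>2$, the difference $(s(z-1)+2)^+-(2z)^+$ is at least $s-2$ if $z\ge2$, at least $0$ if $1\le z<2$, and at least $-(s-2)$ if $z<1$. So if $s_l>2$, replacing $s_l$ by 2 and keeping $\phi_l$ would strictly decrease the objective. ■

### 2.2 *Arbitrary choice of vertices*

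We use the relative Vapnik–Chervonenkis (VC) inequalities [8, Theorem 5.1] in the following form. For a class of VC dimension at most $v$, with probability at least $1-N^{-2}$, every set of probability $P$ contains between $NP/2-Cv\ln N$ and $2NP+Cv\ln N$ of $N$ independent points.

Axis-parallel boxes have VC dimension $2n$. For fixed $a$, the sets $\{x:\phi(x-a)<z\}$ have VC dimension at most $n+2$. Condition on each possible vertex in turn. Then, with probability at least $1-C/N$, every box $S$ and every set $S=\{x:\phi(x-a)<z\}$ with $a\in A$ satisfy

$$\begin{gathered}|A\cap S|\le2MN\operatorname{vol}(S\cap Q)+C_1n\ln N,\\ B\cap S=\emptyset\ \Longrightarrow\ \operatorname{vol}(S\cap Q)\le\frac{C_1n\ln N}{\beta N},\end{gathered} \tag{5}$$

where $C_1\ge1$ is absolute.

The shape of $K_l$ depends on how the remaining points surround the vertex. Define

$$d_i^\pm(l)=\frac1N\sum_{a\in A_l}(a_i-a_i^l)^\pm,\qquad \delta_l=\max_i\min\{d_i^+(l),d_i^-(l)\},\qquad \delta_0=(\ln N)^{-2}.$$

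**Lemma 2.3** *Suppose that (5) holds and $N$ is large. In every run, and for every $\delta\in[\delta_0,1]$, at most $CM\delta N$ iterations have $\delta_l<\delta^3$.*

*Proof* Let $k=\lceil\delta^2N\rceil$, and discard the fewer than $k$ iterations with $|A_l|<k$. For $i=1,2$, let $q_i^-(l)$ and $q_i^+(l)$ be the $k$th smallest and $k$th largest $i$th coordinates in $A_l$. If $q_i^-(l)+\delta\le a_i^l\le q_i^+(l)-\delta$ for either $i$, then $\delta_l\ge\delta^3$.

The four sequences $q_i^\pm(l)$ are monotone and lie in $[0,1]$. Hence the iterations split into at most $5/\delta$ consecutive blocks on which all four numbers $\lfloor q_i^\pm(l)/\delta\rfloor$ are constant.

Consider a block with initial values $\bar q_i^\pm$. Fewer than $4k$ of its vertices have $a_i^l<\bar q_i^-$ or $a_i^l>\bar q_i^+$ for some $i\in\{1,2\}$. Any other vertex of the block with $\delta_l<\delta^3$ satisfies

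$$a_i^l\in[\bar q_i^-,\bar q_i^-+2\delta]\cup[\bar q_i^+-2\delta,\bar q_i^+],\qquad i=1,2.$$

It therefore lies in one of four boxes of volume at most $4\delta^2$. By (5), the block contributes at most $CM\delta^2N$ iterations. Summing over the blocks proves the lemma. ■

Let $r(a)$ be the $l_1$-distance from $a$ to $B$. Call iteration $l$ *good* if

$$\gamma_l=1,\qquad \delta_l\ge\delta_0^3,\qquad r(a^l)\ge\delta_0h,\qquad a^l\in[\delta_0,1-\delta_0]^n,$$

and *bad* otherwise. Let $\Omega_N$ be the event that (5) holds and at most $\delta_0N$ points of $A$ have $r(a)<\delta_0h$. Conditionally on a sample point being $a\in A$,

$$\Pr\bigl(r(a)<he^{-z}\bigr)\le 2Me^{-nz},\qquad z\ge0. \tag{6}$$

Since $n\ge2$, Markov's inequality gives $\Pr(\Omega_N)\to1$.

**Lemma 2.4** *On $\Omega_N$, for large $N$, every run has the following properties.*

(i) *The bad iterations together delete $O(N/\ln N)$ points. Their sets $Q\cap\{g_l<1\}$ have total volume $O(1/\ln N)$.*

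(ii) *In a good iteration, all slopes of $\phi_l$ lie in $(0,\,2n/(\delta_lr(a^l))]$. Moreover, $a^l+K_l\subset Q$, and only $a^l$ is deleted.*

*Proof* (i) By (5), $Q\cap(a^l+K_l)$ has volume $O(\ln N/N)$. The homothety with centre $a^l$ and ratio $1/2$ maps $Q\cap(a^l+2K_l)$ into this set. Hence $a^l+2K_l$ contains $O(\ln N)$ points of $A$. By Lemma 2.2, $\gamma_l=1$ except in the last $O(\ln N)$ iterations.

Each of the other three conditions fails $O(\delta_0N)$ times, by Lemma 2.3, the definition of $\Omega_N$ and (5), respectively. Each iteration deletes $O(\ln N)$ points and contributes volume $O(\ln N/N)$. This proves (i).

(ii) Let $\Lambda>0$ be the largest absolute slope of $\phi_l$, which is its $l_1$-Lipschitz constant. Put $\zeta=N^{-1/(2n)}$. If a slope were below $-\zeta\Lambda$, then $\phi_l$ would be negative on an $l_1$-ball of radius $\zeta\delta_0/2$ centred at some point $\pm\delta_0e_i/2$. This ball lies in $Q-a^l$ and has volume $(\zeta\delta_0)^n/n!$, contradicting (5).

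Thus all slopes are at least $-\zeta\Lambda$, one of them equals $\Lambda$, and $\alpha_i^++\alpha_i^-=2\xi\ge(1-\zeta)\Lambda$ for every $i$. Since $d_i^+(l)+d_i^-(l)\le1$,

$$\frac1N\sum_{a\in A_l}\phi_l(a-a^l)\ge\sum_{i,\pm}(\alpha_i^\pm+\zeta\Lambda)d_i^\pm(l)-n\zeta\Lambda\ge\Lambda(\delta_l-n\zeta)\ge\frac{\Lambda\delta_l}2.$$

Comparison with the feasible choice $s=2$, $\phi(u)=\|u\|_1/r(a^l)$ bounds the left side by $n/r(a^l)$. Therefore

$$\Lambda\le\frac{2n}{\delta_lr(a^l)}\le\frac{2n(\ln N)^8}h.$$

Put $R=h(\ln N)^{8n}$, so that $R<\delta_0$. If a slope were below $1/R$, then $K_l$ would contain a cross-polytope with one half-axis $R$ and the others $h/(2n(\ln N)^8)$. This polytope lies in $Q-a^l$ and has volume of order $(\ln N)^8/N$, again contradicting (5). So all slopes are at least $1/R$, and $a^l+K_l\subset Q$. By (4), only $a^l$ is deleted. ■

The next lemma removes the factor $\ln N$ from (5), on average over the iterations.

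**Lemma 2.5** *There are nonnegative random variables $Z_1,Z_2$ with*

$$EZ_1\le C\beta^{-1}\bigl(n\ln(nM)+\ln\beta^{-1}\bigr),\qquad EZ_2=O(1),$$

*such that on $\Omega_N$, for large $N$, every run satisfies*

$$\sum_{l\text{ good}}\operatorname{vol}K_l\le Z_1,\qquad N\sum_{l\text{ good}}(\operatorname{vol}K_l)^2\le Z_2.$$

*Proof* For $j=(j_i^\pm)\in\mathbb Z^{2n}$, let $T_j$ be the open cross-polytope with half-axes $he^{j_i^\pm/n}$. For $a\in A$, let $W(a)$ be the positive part of the supremum of

$$(N-1)\int_{Q\cap(a+T_j)}f_B-\frac{\|j\|_1}n-2n\ln(2n+1)$$

over those $j$ for which $a+T_j$ misses $B$. We have $\sum_{k\in\mathbb Z}e^{-|k|/n}\le2n+1$. Conditionally on $a$, a union bound therefore gives $\Pr(W(a)>z)\le e^{-z}$ for $z\ge0$.

Take a good iteration. Let $v=N\operatorname{vol}K_l$, and let $\Lambda$ be its largest slope. Rounding the half-axes down gives $T_j\subset K_l$ with $N\operatorname{vol}T_j\ge v/e$. Using $|z|=z+2z^-$, the inequality $p_i^+p_i^-\le\ell_i^2$ and (2), we get

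$$\|j\|_1/n\le2\ln(n!\,v)+4n\ln^+(eh\Lambda).$$

It follows that

$$\frac{\beta v}{2e}\le W(a^l)+2n\ln(2n+1)+2\ln(n!\,v)+4n\ln^+(eh\Lambda).$$

Now use $2\ln v\le\beta v/(4e)+2\ln(8e/\beta)$ and Lemma 2.4(ii) to obtain

$$\beta v\le C\Bigl(n\ln n+\ln\frac1\beta+W(a^l)+n\ln\frac1{\delta_l}+n\ln^+\frac h{r(a^l)}\Bigr). \tag{7}$$

By Lemma 2.3, for every $z\ge0$ at most $CMe^{-z}N$ good iterations have $\ln(1/\delta_l)>3z$. For $e^{-z}<\delta_0$ there are none. Hence, for $k=1,2$, the sum of $(\ln(1/\delta_l))^k$ over good iterations is at most $CN(\ln2M)^k$.

The vertices are distinct, so the sums involving $W$ and $r$ are bounded by the corresponding sums over all of $A$. These do not depend on the run, and their terms have exponential tails by (6) and the bound on $W$. Summing (7) and its square, and dividing by $N$, gives $Z_1$ and $Z_2$. ■

**Theorem 2.6** *Fix an $(M,\varepsilon)$-model.*

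(i) *With probability tending to one, every run has at least $|A|-O(N/\ln N)=(1-o(1))|A|$ iterations.*

(ii) *For every way of choosing the runs and every $\tau\in[0,1]$,*

$$\limsup_{N\to\infty}E\operatorname{vol}G_\tau\le C\,\frac M\varepsilon\,t^n\,n\ln(nM).$$

*Proof* Part (i) follows from Lemma 2.4 and the law of large numbers. On $\Omega_N$, equation (4) and Lemmas 2.4 and 2.5 give

$$\operatorname{vol}G_\tau\le t^nZ_1+O(1/\ln N).$$

If $\beta\ge2^{-n}$, then $\ln\beta^{-1}\le n$ and (ii) follows. Otherwise the stated bound exceeds 1. ■

The worked example in [2] deletes points with $g_l<0$, although Step 2 there specifies $g_l\le-1$. Part (ii) also holds for that variant. Its proof uses only that the sets $A_l$ decrease and that each vertex is deleted.

## 3. Application to the error of classification

### 3.1 *The limiting subproblem*

For weights $d=(d_i^\pm)\in(0,\infty)^{2n}$ and a set $\Pi\subset\mathbb R^n$, consider

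$$P(d,\Pi):\qquad \min F_d(\phi)=\sum_{i,\pm}d_i^\pm\alpha_i^\pm\quad\text{subject to}\quad\phi(b)\ge1\ \ \forall b\in\Pi.$$

In this subsection $\Pi$ is a Poisson process of unit intensity. The volume formula in the next lemma follows the known pattern of gamma laws for Poisson processes [9]. It is also the counterpart of the beta law for random convex programs [10].

**Lemma 3.1** *Almost surely, $P(d,\Pi)$ has a unique solution. Its slopes are positive, and it remains the unique solution under all sufficiently small changes of $d$. The volume of its region $K=K(\Pi)$ has density $v^ne^{-v}/n!$.*

*Proof* If $\phi$ has a nonpositive slope, then $K_\phi$ contains a tube around a coordinate half-axis. Almost surely every such tube meets $\Pi$, so all feasible functions have positive slopes. The feasible set is closed and nonempty, and the sublevel sets of $F_d$ in it are compact. Hence a solution exists. Its region is bounded, so only finitely many constraints matter near it.

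Put $\hat b=(b,\|b\|_1)$. Identify $F_d$ with the vector $(y,y_0)$, where $y_i=d_i^+-d_i^-$ and $y_0=\sum_{i,\pm}d_i^\pm>\|y\|_1$. Two facts hold almost surely.

First, points of $\Pi$ at which some $\phi$ equals 1 have linearly independent lifts. Otherwise a minimal dependence gives $\hat b_0=\sum_{j=1}^k\mu_j\hat b_j$, and applying $\phi$ gives $\sum\mu_j=1$. Then $\psi(b_0)=1$ for every $\psi$ of the form (1) that equals 1 at $b_1,\dots,b_k$. This confines $b_0$ to a null set determined by the other points.

Second, $F_d$ is not in the span of $n$ lifts. Projection along $F_d$ sends $\hat b$ to $b-\|b\|_1y/y_0$. On the orthant with sign vector $\sigma$, this map is linear with determinant $1-\sigma'y/y_0>0$. The projections of any $n$ points of $\Pi$ are thus linearly independent.

By the LP optimality conditions, $F_d$ is a nonnegative combination of the active lifts. The two facts show that there are exactly $n+1$ active lifts, that they are independent, and that all coefficients are positive. This gives uniqueness and stability.

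Call $(b_0,\dots,b_n)$ a *basis* if its lifts are independent, $F_d$ is a positive combination of them, and the function $\phi$ with all $\phi(b_j)=1$ has positive slopes. Write $v(b)=\operatorname{vol}K_\phi$. Up to order, $\Pi$ contains exactly one basis whose region misses $\Pi$. The Mecke formula [11, Theorem 4.4] gives

$$\Pr(\operatorname{vol}K\in S)=\frac1{(n+1)!}\int_{\text{bases}}\mathbf 1_{\{v(b)\in S\}}e^{-v(b)}\,db.$$

Dilation by $z$ multiplies $v(b)$ by $z^n$ and $db$ by $z^{n(n+1)}$. So the bases with $v(b)\le v$ have measure proportional to $v^{n+1}$. Normalization gives the stated density. ■

**Lemma 3.2** *There is an absolute $c_0>0$ such that, for all large $n$ and every $d$, some deterministic compact set $D$ satisfies*

$$\operatorname{vol}D\le e^{n/4000},\qquad\Pr(\overline K\not\subset D)\le(n+2)e^{-c_0\sqrt n}.$$

*Proof* Minimize $F_d(\phi)+\sum_i\ln\ell_i$ over functions with positive slopes. This expression is at least $\sum_{i,\pm}(d_i^\pm\alpha_i^\pm-\frac12\ln\alpha_i^\pm)$, so the minimum is attained at some $\bar\phi$. Denote its half-axes and axis lengths by $\bar p_i^\pm$ and $\bar\ell_i$. Stationarity gives $F_d(\bar\phi)=n$ and

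$$\frac{nF_d(\phi)}{F_d(\bar\phi)}=\sum_{i,\pm}\frac{(\bar p_i^\pm)^2}{\bar\ell_i}\alpha_i^\pm\qquad\text{for all }\phi. \tag{8}$$

Identity (8) is preserved when $\bar\phi$ is rescaled. Put $H=c_0\sqrt n$ and rescale so that $\operatorname{vol}K_{\bar\phi}=e^{-H}$.

Outside an event of probability at most $(n+2)e^{-H}$, the function $\bar\phi$ is feasible and $\operatorname{vol}K\le e^H$. Assume both. For the solution $\phi$, put

$$z_i=\ell_i/\bar\ell_i,\qquad\theta_i=p_i^+/\ell_i,\qquad\bar\theta_i=\bar p_i^+/\bar\ell_i,$$

$$\Delta_i=\frac{(\theta_i-\bar\theta_i)^2}{z_i\theta_i(1-\theta_i)}+\Bigl(\frac1{z_i}-1+\ln z_i\Bigr).$$

Both terms of $\Delta_i$ are nonnegative. By (2) and (8),

$$\sum_i\Delta_i=\frac{nF_d(\phi)}{F_d(\bar\phi)}-n+\ln\frac{\operatorname{vol}K}{\operatorname{vol}K_{\bar\phi}}\le2H.$$

Let $\omega=1/20000$. As $\Delta_i\to0$, we have $z_i\to1$ and $\theta_i-\bar\theta_i\to0$, uniformly in $\bar\theta_i$. Hence there is an absolute $\kappa>0$ such that $\Delta_i\le\kappa$ implies $p_i^\pm\le\bar p_i^\pm+\omega\bar\ell_i$. At most $2H/\kappa$ indices have $\Delta_i>\kappa$, and these satisfy $p_i^\pm\le e^{2H+1}\bar\ell_i$.

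Let $D$ be the union, over all possible exceptional index sets, of the closed cross-polytopes having these upper bounds as half-axes. Then $\overline K\subset D$, and

$$\operatorname{vol}D\le(1+2\omega)^n\bigl(1+2ne^{2H+1}\bigr)^{2H/\kappa}.$$

If $4c_0^2/\kappa\le1/10000$, the logarithm of the right side is at most $n/5000+o(n)$. ■

Now measure the set of vertices whose shrunken regions cover the origin:

$$V_{d,t}=\operatorname{vol}\{a:0\in a+tK(\Pi-a)\},\qquad\lambda=(n+1)t^n.$$

The following concentration is analogous to that of Poisson–Voronoi cell volumes in high dimension [12].

**Lemma 3.3** *For all $n\ge2$, all $d$ and all $t\in[1/2,1]$,*

$$EV_{d,t}=\lambda,\qquad E|V_{d,t}/\lambda-1|\le Ce^{-c\sqrt n}.$$

*Proof* Write $V=V_{d,t}$. Stationarity and Lemma 3.1 give $EV=t^nE\operatorname{vol}K=\lambda$. For the second claim we may assume that $n$ is large.

Let $I_a$ be the indicator of the event that $0\in a+tK(\Pi-a)$ and $\overline{K(\Pi-a)}\subset D$. Put $\tilde V=\int I_a\,da$. Since $E(\operatorname{vol}K)^2=(n+1)(n+2)$, the Cauchy–Schwarz inequality and Lemma 3.2 give

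$$E(V-\tilde V)=t^nE\bigl[\operatorname{vol}K;\ \overline K\not\subset D\bigr]\le C\lambda e^{-c\sqrt n}. \tag{9}$$

The variable $I_a$ vanishes unless $a\in-tD$. By the description of the solution through its basis, $I_a$ is determined by $\Pi\cap(a+D)$.

Let $S=(a+D)\cap(\tilde a+D)$. Given $\Pi\cap S$, the variables $I_a$ and $I_{\tilde a}$ are independent. Their conditional means lie in $[0,1]$ and are constant on the event $\Pi\cap S=\emptyset$. Each mean thus has variance at most $\operatorname{vol}S$, so $\operatorname{Cov}(I_a,I_{\tilde a})\le\operatorname{vol}S$. Consequently

$$\operatorname{Var}\tilde V\le t^{2n}\int_D\int_D\int_D\mathbf 1_{\{y+tu\in D+t\tilde u\}}\,dy\,du\,d\tilde u.$$

Fix $\tilde u$. By the Riesz rearrangement inequality [13, Theorem 3.7], the inner double integral does not decrease when its three sets are replaced by centred Euclidean balls of the same volumes. It is therefore at most $(\operatorname{vol}D)^2\Pr(\|y+tu\|_2\le1)$, where $y,u$ are independent and uniform in the Euclidean unit ball.

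Outside an event of probability at most

$$2(0.95)^n+(1-1/400)^{n/2}\le3e^{-n/800},$$

both $y$ and $u$ have norm at least $0.95$, and $y'u\ge-0.05$. In that case $\|y+tu\|_2^2\ge0.9025(1+t^2)-0.1t>1$. Hence

$$\operatorname{Var}\tilde V\le3t^{2n}(\operatorname{vol}D)^3e^{-n/800}\le3t^{2n}e^{-n/2000}.$$

Finally, $E|V-\lambda|\le2E(V-\tilde V)+(\operatorname{Var}\tilde V)^{1/2}$, and (9) completes the proof. ■

### 3.2 *The limit law and the best threshold*

For $x$ in the interior of $Q$, define the positive continuous weights

$$d_i^\pm(x)=\int_Q(z_i-x_i)^\pm f_A(z)\,dz.$$

**Theorem 3.4** *Fix an $(M,\varepsilon)$-model and $\tau\in[0,1]$. For ordered runs, the functions $x\mapsto\Pr(x\in G_\tau)$ converge in $L^1(Q)$, as $N\to\infty$, to*

$$\pi_\tau(x)=1-E\exp\bigl(-\rho(x)V_{d(x),t}\bigr).$$

*With $\lambda=(n+1)\left(\frac{1+\tau}2\right)^n$ and constants independent of the model,*

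$$0\le1-e^{-\lambda\rho(x)}-\pi_\tau(x)\le Ce^{-c\sqrt n}. \tag{10}$$

*Proof* The lower bound in (10) is Jensen's inequality. The upper bound follows from Lemma 3.3 and the inequality $|e^{-sU}-e^{-s}|\le2|U-1|$ for $s,U\ge0$. We prove convergence in three parts.

*The objective.* In a good iteration of an ordered run, the vertex $X_k$ is the first remaining point. On $\Omega_N$, the set $A_l$ then consists of the points of $A$ with index at least $k$, apart from $O(N/\ln N)$ points deleted in bad iterations.

Apply the law of large numbers on finite grids of values of $k/N$ and $x$, using that $(z_i-x_i)^\pm$ is bounded and Lipschitz in $x$. We obtain a deterministic sequence $\omega_N\to0$ such that, with probability tending to one, all good iterations satisfy

$$\|d(l)-(1-k/N)d(X_k)\|_\infty\le\omega_N^2. \tag{11}$$

Fix $R>0$. Call $a\in A$ *local* if $P(d(a),B-a)$ has a unique solution $\phi_a$ and all its slopes exceed $1/(Rh)$. Call a local point *stable* if its index is at most $(1-\omega_N)N$ and $\phi_a$ remains the unique solution for all weights within $\omega_N$ of $d(a)$.

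These properties depend on $B$ only through its points within $l_1$-distance $Rh$ of $a$. Indeed, all other constraints hold throughout a neighbourhood of $\phi_a$, and local optimality in a convex program is global.

If a good iteration has a stable vertex $a$ and (11) holds, then $\phi_l=\phi_a$. To see this, note that for $s=2$ the objective (3) is at least $2NF_{d(l)}(\phi)$. Equality holds at $\phi_a$, which is the unique feasible minimizer of $F_{d(l)}$.

*The local limit.* Let $G^R$ be the union of the sets $Q\cap(a+tK_{\phi_a})$ over all local points $a$. Let $x$ be an interior Lebesgue point of $f_A$ and $f_B$. On every bounded window, the sets $(A-x)/h$ and $(B-x)/h$ converge jointly in total variation to independent Poisson processes of intensities $f_A(x)$ and $f_B(x)$. This is the Poisson approximation of the binomial law, combined with $L^1$ convergence of the rescaled densities. The same holds for the other $N-1$ points when one sample point is fixed at $x$.

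The event $x\in G^R$ depends only on the sample within distance $2Rh$ of $x$. In that window $d(a)\to d(x)$ uniformly. By the stability in Lemma 3.1, $\Pr(x\in G^R)$ converges to the probability $\pi^R(x)$ that the origin is covered in the Poisson model by a set $a+tK$ for which all half-axes of $K$ are below $R$.

Rescale so that the process of $B$-points has unit intensity. Given this process, the total number of covering vertices is Poisson with mean $\rho(x)V_{d(x),t}$. Hence $\pi^R(x)\uparrow\pi_\tau(x)$ as $R\to\infty$.

Apply the same local limit at a sample point, and use dominated convergence. The expected number of nonlocal points is $(e_R+o(1))N$, where $e_R\to0$ as $R\to\infty$. The expected number of local points that are not stable is $o(N)$.

*The comparison.* Suppose that $\Omega_N$ and (11) hold. The symmetric difference of $G_\tau$ and $G^R$ is covered by three families.

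1. The regions of bad iterations have total volume $O(1/\ln N)$.
2. If $J$ points of $A$ are not stable, the regions of good iterations with such vertices have total volume at most $(Z_2J/N)^{1/2}$, by Lemma 2.5.
3. The local points that are not stable vertices of good iterations number $o(N)$ in expectation. Each has a region of volume at most $(2R)^n/N$.

By the Cauchy–Schwarz inequality,

$$\limsup_{N\to\infty}E\operatorname{vol}(G_\tau\triangle G^R)=O(\sqrt{e_R}).$$

Letting $R\to\infty$ completes the proof. ■

The expected test error of ordered runs therefore converges to

$$\mathcal R_\tau=\int_Q\bigl[\eta(1-\pi_\tau)+(1-\eta)\pi_\tau\bigr]f.$$

We compare it with the Bayes error $\mathcal R^*=\int_Q\min(\eta,1-\eta)f$.

**Example 3.5** Let $X$ be uniform, give the label 1 when $X_1<1/2$, and flip each label with probability $\varepsilon<1/2$. Then $\mathcal R^*=\varepsilon$, while (10) gives

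$$\left|\mathcal R_0-\varepsilon-\Bigl(\frac12-\varepsilon\Bigr)\exp\Bigl(-\frac{n+1}{2^n\varepsilon}\Bigr)\right|\le Ce^{-c\sqrt n}.$$

As $n\to\infty$, the error tends to $0$ if $\varepsilon\ll n2^{-n}$ and to $1/2$ if $\varepsilon\gg n2^{-n}$. By Theorem 2.6, it tends to $1/2$ for every vertex rule if $\varepsilon\gg n2^{-n}\ln n$.

The bound $\pi_0\le(n+1)2^{-n}\rho$ has no error term. For $n=20$ and $\varepsilon=0.01$ it gives $\pi_0<0.002$, and so $\mathcal R_0>0.499$.

We now optimize the threshold. Let $\lambda_*=0.4776\ldots$ be the positive root of

$$\lambda^2e^{1+\lambda}=1.$$

For $n\ge4$, put

$$\tau_*=2\Bigl(\frac{\lambda_*}{n+1}\Bigr)^{1/n}-1\in[0,1].$$

Let $\Gamma_{n,\varepsilon}(\tau)$ be the supremum of $\mathcal R_\tau/\mathcal R^*$ over all $M$ and all $(M,\varepsilon)$-models in dimension $n$.

**Corollary 3.6** *Let $n\ge4$ and $\varepsilon\le1/5$. For ordered runs,*

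(i) $\Gamma_{n,\varepsilon}(\tau_*)\le1+\lambda_*+Ce^{-c\sqrt n}/\varepsilon$;

(ii) $\Gamma_{n,\varepsilon}(\tau)\ge1+\lambda_*-C\varepsilon-Ce^{-c\sqrt n}/\varepsilon$ *for every* $\tau\in[0,1]$.

*Proof* The ratio of the conditional error to the conditional Bayes error is

$$1+(\rho^{-1}-1)\pi_\tau\quad\text{if }\rho\le1,\qquad 1+(\rho-1)(1-\pi_\tau)\quad\text{if }\rho\ge1.$$

(i) At $\tau_*$ we have $\lambda=\lambda_*$. The first expression is at most $1+\lambda_*$, because $\pi_{\tau_*}\le\lambda_*\rho$. For the second, use (10), the bound $\rho\le1/\varepsilon$, and

$$\max_{\rho\ge1}(\rho-1)e^{-\lambda_*\rho}=e^{-1-\lambda_*}/\lambda_*=\lambda_*.$$

(ii) If $\tau\le\tau_*$, take constant $\eta$ with $\rho=1+1/\lambda_*$. This is allowed, since then $1/2<\eta<4/5$. By (10), $1-\pi_\tau\ge e^{-1-\lambda_*}$, so the ratio is at least $1+\lambda_*$.

If $\tau>\tau_*$, take $\eta=\varepsilon$. Then (10) gives $\pi_\tau\ge\lambda_*\rho-\rho^2-Ce^{-c\sqrt n}$, and the first expression yields the claim. ■

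For the nearest neighbour rule, the limiting conditional error is $2\eta(1-\eta)$ [5]. Its worst-case ratio on the same models is $2(1-\varepsilon)$.

### 3.3 *Samples of polynomial size*

The preceding limits fix $n$ before increasing $N$. We finally show that the failure at threshold zero does not require exponentially large samples. Here we add the constraint $\xi\ge0$ to (3), which makes every $g_l$ convex.

**Theorem 3.7** *Fix $\varepsilon>0$. Let $X$ be uniform on $Q$, let $\varepsilon\le\eta\le1-\varepsilon$, and let $n\to\infty$ with $n^3\le N\le e^{\sqrt n}$. Put $k=4C_1n\ln N/\varepsilon$. With probability tending to one, every run with the constraint $\xi\ge0$ satisfies*

$$\operatorname{vol}G_0\le\frac1k+\frac{16k^2\ln k}N=o(1).$$

*Proof* Put $\kappa=1/(16\ln k)$. By Hoeffding's inequality, with probability tending to one all $l_1$-distances between distinct sample points lie within $\sqrt{2n\ln N}$ of $n/3$. For large $n$, the ratio of any two distances is then at most $1+\kappa$. Assume this and (5).

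The feasible choice $w=0$, $\gamma_l=1$, $\xi=2/r(a^l)$ shows that the optimal value of (3) is at most $2(1+\kappa)|A_l|$. Let

$$\Phi(z)=\operatorname{vol}(Q\cap\{g_l<z\}).$$

By (5), $\Phi(1)\le k/(4N)$, and at most $k$ points of $A$ have $g_l<1$. If $|A_l|\ge k/\kappa$, it follows that

$$\sum_{a\in A_l}(g_l(a)-1)^+\le2(1+\kappa)|A_l|-2(|A_l|-k)\le4\kappa|A_l|.$$

Thus at least $|A_l|/2\ge3k$ points have $g_l<1+8\kappa$. By (5), $\Phi(1+8\kappa)\ge k/N$.

Since $g_l$ and $Q$ are convex, the Brunn–Minkowski inequality makes $\Phi$ log-concave. Therefore

$$\Phi(0)\le\Phi(1)\left(\frac{\Phi(1)}{\Phi(1+8\kappa)}\right)^{1/(8\kappa)}\le\frac1{kN}.$$

These iterations together contribute volume at most $1/k$. There are at most $k/\kappa$ other iterations, and each contributes at most $k/N$. ■

## 4. Conclusions

For noisy data with a density bounded above and below on the cube, the bound of $|A|$ iterations in [2] is asymptotically attained by every vertex rule. With uniform inputs and threshold zero, ordered runs break down at a noise level of order $n2^{-n}$. Any other choice of vertices gains at most a logarithmic factor.

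Changing the threshold has a much larger effect. For ordered runs, the value $\tau_*=1-(2+o(1))(\ln n)/n$ leaves the subproblems and the training accuracy unchanged. In the limit of large samples, high dimension and small $\varepsilon$, it gives the worst-case error ratio $1.4776\ldots$, and no threshold in $[0,1]$ does better.

The limit law comes without a rate in $N$, so we make no claim for $\tau_*$ at moderate sample sizes. Such a rate, and a limit law for the regularized subproblem of [4], remain to be found.
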